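# Data splitting for kernel classifiers with missing data: bandwidth matrices and the exact size of the testing sequence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Gaussian kernel classifier when a full bandwidth matrix is chosen for each missingness pattern by minimizing the error on $\ell\le n/2$ held-out observations. The selected rule is shown to be universally consistent if and only if $\ell/\log n\to\infty$. Nothing is assumed about the covariates or the missingness mechanism, and the condition is necessary even for a single scalar bandwidth. Sufficiency follows from a finite-sample oracle inequality. The known shatter coefficient bounds are vacuous in this setting, and we replace them by a proof that random sampling makes near ties rare for all bandwidth matrices at once. We also construct a smooth monotone kernel for which every such split fails.

**Keywords** Classification · Kernel · Missing covariate · Bandwidth matrix · Data splitting · Universal consistency

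## 1 Introduction

In two-class classification, a label $Y\in\{0,1\}$ is to be predicted from a covariate vector, using $n$ independent labeled observations. A rule is strongly (weakly) consistent if its conditional error probability tends to the Bayes error almost surely (in probability). It is universally consistent if this holds for every distribution. Kernel rules with suitable deterministic bandwidths have this property (Devroye and Krzyżak 1989). Mojirsheibani and Montazeri (2007) extended them to covariates that may be missing, not necessarily at random.

In practice the smoothing parameters are chosen from the data. The simplest method builds the classifiers on $m$ observations and keeps the one that makes the fewest errors on the other $\ell=n-m$. Following Devroye (1988) and Devroye et al. (1996, Chap. 25), Demirdjian and Mojirsheibani (2019) analyze this method through the *kernel complexity*, the number of sign changes of the kernel vote as the bandwidth varies. For the Gaussian kernel, Descartes' rule of signs bounds this number by $m$. They deduce consistency when $\ell/\log m\to\infty$ and each missingness pattern has one scalar bandwidth, and they point out that the choice of the split is unclear.

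Covariates measured on different scales call for several bandwidths, and here the argument breaks down. The vote becomes an exponential sum with $m$ terms in several variables. The theory of fewnomials (Khovanskii 1991) then gives a Vapnik–Chervonenkis (VC) dimension of order at most $m^2$ (Karpinski and Macintyre 1997), which is of no use when $\ell\le m$. The bounds of Balcan et al. (2024) for tuning Gaussian kernels also grow as a power of the number of points. To our knowledge, no polynomial analogue of Descartes' rule is known even for two equations in two unknowns; see Koiran et al. (2015) and, for related problems, Binyamini et al. (2026).

Other approaches require additional structure. Conn and Li (2017) prove an oracle inequality over bandwidth matrices for regression, using bounded covariates and the Lipschitz continuity of the squared loss. Hall and Kang (2005) treat classification with smooth densities. Bürgisser et al. (2019) count the zeros of fewnomial systems with independent Gaussian coefficients, a kind of randomness that an arbitrary sample does not provide.

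This paper settles the consistency problem for the Gaussian kernel without such assumptions. Section 2.1 defines the classifiers. Section 2.2 gives an oracle inequality for arbitrary families of bandwidth matrices and the exact condition on the split. Section 2.3 shows that smoothness and monotonicity of a kernel do not suffice for such a result. Section 3 contains examples, and the proofs are in the Appendix.

## 2 Main results

### 2.1 Kernel classifiers with missing covariates

Let $(Z,\delta,Y)$ have an arbitrary distribution, where $Z\in\mathbb R^d$ and $\delta\subseteq\{1,\dots,d\}$ is the set of observed coordinates. A classifier sees only $X=(\delta,Z_\delta)$. The smallest possible error probability is
$$L^*=E\min\{\eta(X),1-\eta(X)\},\qquad \eta(X)=P\{Y=1\mid X\}.$$

The data are split, independently of their values, into a training sequence $D_m$ and a testing sequence of length $\ell=n-m$. **Throughout, $1\le\ell\le m$.**

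A smoothing parameter $H=(H_s)$ consists of a symmetric positive definite $|s|\times|s|$ matrix for each nonempty pattern $s$. The vote and the classifier at $x=(s,z)$ are
$$S_H(x)=\sum_{i\le m:\ \delta_i=s}(2Y_i-1)\,K\big(H_s^{-1}(Z_{i,s}-z)\big),\qquad \phi_H(x)=I\{S_H(x)>0\}.\tag{1}$$
For the empty pattern all weights equal one. Except in Theorem 3, the kernel is $K(u)=e^{-\|u\|^2}$. We write $S_h$ and $\phi_h$ when every $H_s$ is $h$ times the identity.

### 2.2 Data splitting

Let $L(\phi_H)=P\{\phi_H(X)\ne Y\mid D_m\}$, and let $\widehat L(\phi_H)$ be the fraction of the testing sequence that $\phi_H$ misclassifies. Given a nonrandom Borel family $\mathcal H$ of smoothing parameters, let $\hat\phi_n$ be any minimizer of $\widehat L(\phi_H)$ over $\mathcal H$. Then
$$L(\hat\phi_n)-\inf_{H\in\mathcal H}L(\phi_H)\le2\Delta_n,\qquad \Delta_n=\sup_{H\in\mathcal H}|\widehat L(\phi_H)-L(\phi_H)|.\tag{2}$$

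The distribution enters our bound only through the mass of very small ellipsoids. For a finite set $F$ of values of $X$, put
$$Q_F(\rho)=\sup_{H\in\mathcal H}\ \max_{s\ne\emptyset}\ \sup_z\ P\{\delta=s,\ \|H_s^{-1}(Z_s-z)\|\le\rho,\ X\notin F\}.$$
The set $F$ serves to remove large atoms. It is not used by the classifier.

**Theorem 1** *For every $b\ge1$ there are constants $C,c>0$, depending only on $d$ and $b$, with the following property. For every distribution, every family $\mathcal H$, every finite $F$ and every $m\ge2$, with probability at least $1-Cm^{-b}$,*
$$\Delta_n\le C\left\{\Big(\frac{\log m}{\ell}\Big)^{1/8}+m^{-c}+Q_F(m^{-c})+\sqrt{\frac{|F|}{\ell}}\right\}.$$

*Remark 1* The proof does not bound the shatter coefficient of $\{\phi_H\}$. At each $x$ we keep the $k$ largest weights exactly and round the others, so that fewnomial bounds are needed only for $k+1$ terms. Rounding can change the decision only at a near tie. The main step, Lemma 6, shows that no matrix, even one chosen after seeing the data, produces many near ties.

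Fix $\bar h\in(0,\infty)$, and let $\mathcal H(\bar h)$ consist of all $H$ whose matrices have their eigenvalues in $(0,\bar h]$. This is the matrix version of the bounded bandwidth range of Demirdjian and Mojirsheibani (2019). Orientations, condition numbers and small eigenvalues are unrestricted.

**Theorem 2** *Suppose that $\mathcal H\subseteq\mathcal H(\bar h)$ contains all scalar bandwidths $h\in(0,\bar h]$.*

*(i) If $\ell/\log n\to\infty$, then for every distribution $\Delta_n\to0$ and $L(\hat\phi_n)\to L^*$ almost surely.*

*(ii) Otherwise there are a distribution with no missing covariates and an $\epsilon>0$ such that*
$$\limsup_{n\to\infty}P\{\text{every minimizer }\hat\phi_n\text{ has }L(\hat\phi_n)\ge L^*+\epsilon\}>0.\tag{3}$$

Thus the splits that work for one scalar bandwidth are exactly those that work for a full matrix per pattern. By (3), no way of choosing among the minimizers can rescue the other splits.

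*Remark 2* We do not claim that the exponents in Theorem 1 are optimal. We also do not know whether the term $Q_F$, or the upper bound $\bar h$ in Theorem 2, can be removed for all distributions. Examples 2 and 3 give cases in which the upper bound can be dropped or relaxed.

### 2.3 A smooth kernel for which no split works

For general regular kernels, Corollary 1 of Demirdjian and Mojirsheibani (2019) assumes a bound on the shatter coefficient. Kernels of infinite complexity exist (Devroye et al. 1996, Sect. 25.5), but their existence alone shows only that one method of proof fails. The next result shows that the selection procedure itself can fail.

**Theorem 3** *There is an even, compactly supported $C^\infty$ kernel $K\ge0$ on $\mathbb R$, nonincreasing on $[0,\infty)$ and equal to one near the origin, with the following property. Let $d=1$, and let $h$ be selected from $(0,\bar h]$. For every sequence $\ell=\ell(n)\le n/2$, there are a distribution with no missing covariates and an $\epsilon>0$ for which (3) holds.*

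This kernel is regular, so it is strongly universally consistent with any deterministic bandwidths satisfying $h\to0$ and $mh\to\infty$.

## 3 Examples

*Example 1 (Mixed covariates)* Suppose that one covariate is always observed and has a density bounded by $M$. The others may be discrete, singular or heavy-tailed, and may be missing in any way. Both simulation models of Demirdjian and Mojirsheibani (2019) are of this kind. For $\mathcal H=\mathcal H(\bar h)$ we have $Q_\emptyset(\rho)\le2M\bar h\rho$. With a fixed splitting ratio, the expected difference between the error of $\hat\phi_n$ and that of the best matrices is therefore $O(n^{-c})$ for some $c>0$, uniformly over these distributions.

*Example 2 (Discrete covariates)* If $X$ is discrete, then $Q_F\le P\{X\notin F\}$ for every $\mathcal H$. The proof of Theorem 2(i) then applies to the family of all positive definite matrices.

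*Example 3 (Irrelevant directions)* Suppose that $Z$ has a density, and require only the *smallest* eigenvalue of each $H_s$ to be at most $\bar h$. The rule may then smooth without limit in all the other directions. The ellipsoids defining $Q_\emptyset(\rho)$ lie in slabs of width $2\bar h\rho$, so $Q_\emptyset(\rho)\to0$ as $\rho\to0$. The conclusion of Theorem 2(i) again holds.

## Appendix: Proofs

The letter $C$ denotes constants that depend only on $d$ and $b$ and may change from line to line. In Lemma 6 and the proof of Theorem 1, "large $m$" means larger than such a constant. We write $S(\mathcal B,N)$ for the $N$th shatter coefficient of a class $\mathcal B$ of sets. The first four lemmas are known.

**Lemma 1** (Vapnik–Chervonenkis and Sauer; Devroye et al. 1996, Chaps. 12–13). *If $\nu_N$ is the empirical measure of $N$ independent observations from $\nu$, then*
$$P\Big\{\sup_{B\in\mathcal B}|\nu_N(B)-\nu(B)|>t\Big\}\le8S(\mathcal B,N)e^{-Nt^2/32}.$$
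*If $\mathcal B$ has VC dimension $V$, then $S(\mathcal B,N)\le(N+1)^V$.*

**Lemma 2** (Karpinski and Macintyre 1997; Anthony and Bartlett 1999, Theorem 8.14). *Fix $M$ inequalities of the form $\sum_{j\le k}c_j\exp(-\|H^{-1}u_j\|^2)\ge0$, where $u_j\in\mathbb R^p$ and $p\le d$. As the matrix $H$ varies, their vector of truth values takes at most $(M+1)^{Ck^2}$ values, where $C$ depends only on $d$.*

Indeed, the cited theorem bounds the VC dimension by $O(q^2t^2)$ for a class with $q$ parameters that is computed by $t$ arithmetic operations, comparisons and exponentiations. Here the parameters are the entries of $H^{-2}$, and $t=O(kd^2)$. Sauer's bound gives the statement.

**Lemma 3** *Let $\sigma_1,\sigma_2,\dots$ be independent and uniform on $\{0,1\}$.*

*(i)* (Erdős 1945) *If at least $k$ coefficients of a finite sum $\sum\sigma_ia_i$ satisfy $|a_i|\ge1$, then $P\{|\sum\sigma_ia_i|\le2\}\le5k^{-1/2}$.*

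*(ii)* (Gavinsky et al. 2015) *Consider $N$ events determined by the $\sigma_i$, each of probability at most $\pi$. If each $\sigma_i$ affects at most $j$ of them, then more than $(\pi+t)N$ of them occur with probability at most $e^{-2t^2N/j}$.*

*(iii)* (Esseen's inequality; Tao and Vu 2006, Lemma 7.17) *For every random vector $W\in\mathbb R^r$,*
$$P\{\|W\|_\infty\le4\}\le C_r\int_{\|\xi\|\le r^{-1/2}}|Ee^{\mathrm i\langle\xi,W\rangle}|\,d\xi .$$

**Lemma 4** (Devroye and Krzyżak 1989; see Demirdjian and Mojirsheibani 2019, Lemma 2). *Let $(V_i,W_i)$ be independent copies of $(V,W)\in\mathbb R^p\times[-1,1]$, and put*
$$\widehat T(v)=\frac{\sum_{i\le m}W_iK((V_i-v)/h)}{m\,EK((V-v)/h)}.$$
*If $h\to0$ and $mh^p\to\infty$, then for every $\epsilon>0$ the probability that $\int|\widehat T(v)-E(W\mid V=v)|\,P_V(dv)>\epsilon$ tends to zero exponentially fast in $m$.*

The next lemma uses the classical device of removing the terms of an exponential sum with difference operators.

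**Lemma 5** *Let $u_1,\dots,u_r\in\mathbb R^p$, $p\le d$, have mutual distances at least $\rho\in(0,1]$. The smallest eigenvalue of $\Gamma=(K(u_j-u_l))_{j,l\le r}$ is at least $c_{d,r}\,\rho^{2r-2}$, where $c_{d,r}>0$.*

*Proof* For $\xi\in\mathbb R^r$, put $g(\omega)=\sum_l\xi_le^{\mathrm i\langle\omega,u_l\rangle}$. Then $\xi'\Gamma\xi=\int|g|^2f$, where $f$ is the $N(0,2I)$ density. Choose $j$ with $|\xi_j|\ge\|\xi\|/\sqrt r$. For $l\ne j$, let $v_l=\rho(u_j-u_l)/\|u_j-u_l\|^2$, so that $\|v_l\|\le1$.

The operator $g\mapsto g(\cdot+v_l)-e^{\mathrm i\langle v_l,u_l\rangle}g$ removes the $l$th term and multiplies the $j$th by a number of modulus $|e^{\mathrm i\rho}-1|\ge\rho/2$. Applying all $r-1$ operators gives a function of constant modulus at least $|\xi_j|(\rho/2)^{r-1}$. This function is a sum, with unimodular coefficients, of $2^{r-1}$ translates of $g$ by vectors of length at most $r-1$. Take $L_2$ norms on the unit ball, and use the positive lower bound for $f$ on the ball of radius $r$. □

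### The rounded vote

Fix a nonempty pattern $s$. Identify the values of $X$ having this pattern with points of $\mathbb R^p$, $p=|s|$, and put $\mu(B)=P\{\delta=s,\ Z_s\in B\}$. Observations with other patterns belong to no subset of $\mathbb R^p$. The *$H$-distance* between $x$ and $x'$ is $\|H_s^{-1}(x-x')\|$.

Realize $D_m$ as a uniformly chosen half of a *pool* of $2m$ independent observations. Let $\sigma\in\{0,1\}^{2m}$ indicate the chosen half. Let $I$ index the pool observations with pattern $s$, with locations $x_i$ and signs $y_i=2Y_i-1$. Then
$$S_H(x)=\sum_{i\in I}\sigma_iy_iw_i,\qquad w_i=w_i(H,x)=K(H_s^{-1}(x_i-x)).$$

Fix an integer $k\ge1$. Let $J$ index the $k$ largest weights $w_i$, $i\in I$, with ties broken by index, and let $\lambda=\lambda_H(x)$ be the smallest of them. Neither $J$ nor $\lambda$ depends on $\sigma$. Define
$$\widetilde S_H(x)=\sum_{i\in J}\sigma_iy_i\frac{w_i}{\lambda}+\sum_{i\in I\setminus J}\sigma_iy_i\frac{\lfloor2mw_i/\lambda\rfloor}{2m},\qquad T_H=\{x:|\widetilde S_H(x)|\le2\}.$$
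Since $|\widetilde S_H-S_H/\lambda|\le1$, the two votes have the same sign outside $T_H$, and
$$\{|S_H|\le\lambda_H\}\subseteq T_H\subseteq\{|S_H|\le3\}.\tag{4}$$
If $|I|<k$, we instead put $\widetilde S_H\equiv0$ and $T_H=\mathbb R^p$, and (4) is not used.

The *type* of $(H,x)$ is the function of $\sigma\in\{0,1\}^{2m}$ that records whether $\widetilde S_H(x)$ is below $-2$, in $[-2,2]$, or above $2$.

**Lemma 6** *Suppose that $k^4\log m\le m^{1/6}$ and that $m$ is large.*

*(i) For any pool and any list of at most $m$ points, the list of their types takes at most $m^{Ck^3}$ values as $H$ varies.*

*(ii) There is a constant $c=c(d,b)\in(0,1/50]$ such that, with probability at least $1-m^{-b}$,*
$$\sup_{H\in\mathcal H}\mu(T_H\setminus F)\le C\{k^{-1/2}+Q_F(m^{-c})\}.$$

Lemma 6 is proved after the theorems.

### Proof of Theorem 1

We may assume that $m$ is large and $\ell\ge\log m$, since otherwise the assertion holds on increasing $C$. Let $k$ be the largest integer with $k^4\log m\le\min(\ell,m^{1/6})$. Then
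$$\sqrt{k^3\log m/\ell}\le k^{-1/2}\le C\{(\log m/\ell)^{1/8}+m^{-1/50}\}.\tag{5}$$

Fix a nonempty pattern $s$, and condition on the pool and on $\sigma$. Let $E_H$ be the set of pairs $(x,y)$ with pattern $s$ and $\phi_H(x)\ne y$. Form $E_H^+$ by adding, and $E_H^-$ by deleting, all pairs with $x\in T_H\setminus F$. Membership in $E_H^\pm$ is determined by $y$, the type of $(H,x)$, and the restriction of $\phi_H$ to $F$. By Lemma 6(i), each of these two classes has $\ell$th shatter coefficient at most $2^{|F|}m^{Ck^3}$.

By Lemma 1, with probability at least $1-m^{-b}$, the testing frequencies of all the sets $E_H^\pm$ are within $C\sqrt{(|F|+k^3\log m)/\ell}$ of their probabilities. Since $E_H^-\subseteq E_H\subseteq E_H^+$, the same holds for $E_H$ with the additional error $\mu(T_H\setminus F)$. Now apply Lemma 6(ii) and (5), and sum over the patterns. On the empty pattern the classifier does not depend on $H$, so Hoeffding's inequality suffices. □

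### Proof of Theorem 2

**Part (i).** Given $\epsilon>0$, let $F$ be the set of atoms of $X$ with mass at least $\epsilon$. The ellipsoids defining $Q_F(\rho)$ lie in Euclidean balls of radius $\bar h\rho$. Hence
$$\limsup_{\rho\to0}Q_F(\rho)\le\epsilon.\tag{6}$$
Indeed, otherwise some sequence of balls with radii tending to zero would each carry mass greater than $\epsilon$ outside $F$. Their centers would be bounded, and a limit point would be an atom outside $F$ of mass at least $\epsilon$.

Since $m\ge n/2$, Theorem 1 with $b=2$ and the Borel–Cantelli lemma give $\limsup\Delta_n\le C\epsilon$ almost surely. Thus $\Delta_n\to0$ almost surely.

Next take $h=m^{-1/(2d)}$. For each pattern $s$, apply Lemma 4 with $V=Z_s$ and $W=(2Y-1)I\{\delta=s\}$; for $s=\emptyset$, use Hoeffding's inequality. On pattern $s$, the rule $\phi_h$ follows the sign of $\widehat T$, and the Bayes rule follows the sign of $E(W\mid V)$. So $L(\phi_h)-L^*$ is at most the sum of the $L_1$ errors in Lemma 4, and it tends to zero almost surely. The assertion follows from (2).

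**Part (ii).** We take $Z=(U,0,\dots,0)$, always observed. On this line every matrix acts as a scalar bandwidth, so the available classifiers are exactly $\phi_h$, $0<h\le\bar h$.

*Case 1: $\ell$ is bounded along a subsequence.* Let $U=0$ with probability $\pi>0$, and let $U=\bar h/2$ otherwise, where $\pi<(1-\pi)K(1/2)$. Let $P\{Y=1\mid U=0\}=2/3$, and let $Y=0$ when $U=\bar h/2$. Then $\phi_{\bar h}(0)=0$ with probability tending to one. Independently, all testing pairs equal $(0,0)$ with probability $(\pi/3)^\ell$. When both events occur, every minimizer predicts $0$ at the origin and has excess error at least $\pi/3$.

*Case 2: $\ell\to\infty$, and $\ell\le C_0\log m$ for all $n$ in an infinite set $\mathcal N$.* Put
$$\kappa=\frac1{10C_0},\qquad g=\tfrac12e^{-1/\kappa},\qquad \pi=\frac g{10}.$$
The distribution is a mixture of three parts:

- *noise* of mass $1-\pi$ in $[0,1/2]$, whose labels are fair coins;
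- *control atoms* in $[0,1/2]$, of total mass at most $\pi/2$;
- a *signal* carrying the remaining mass, uniform on $[2,3]$, where $P\{Y=1\mid U\}=3/4$.

The controls will let tiny bandwidths fit the testing labels of the noise. These bandwidths misclassify the signal.

*Construction.* Start with the center $0$ and the cell $[0,1/2]$. Suppose that stage $t-1$ has produced $B$ disjoint closed cells, whose left endpoints we call centers. Choose a large $n=n_t\in\mathcal N$, with corresponding $m=m_t$ and $\ell$, such that $D=B\lfloor\kappa\ell/B\rfloor\ge tB$. Replace each old center $z$ by the points $z+im^{-7}$, $0\le i<D/B$. Call the new centers $z_1,\dots,z_D$.

Let $\beta^1,\dots,\beta^M$, with $M=2^D$, enumerate $\{-1,1\}^D$, and let $\beta^0=0$. Put
$$r_u=m^{-7-4(M+1-u)},\qquad 0\le u\le M+1.$$
The new cells are $[z_j,z_j+r_0]$. For $1\le u\le M$, place at $z_j+r_u$ a control atom of mass $|\beta^u_j-\beta^{u-1}_j|\,m^{-1/4}$. Its label is $1$ if the difference is positive and $0$ if it is negative. Since $D\le(\log m)/10$, the controls of this stage have total mass at most $2DMm^{-1/4}\le m^{-1/8}$ for large $m$.

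Everything just created from an old center $z$ lies in $P_z=[z,z+m^{-6}]$. We take $n_t$ so large that $P_z$ is contained in the old cell. We also require this cell to be at distance at least $m^{-7}$ from the other old cells and from all earlier controls. Finally, we require
$$m_1^{-1/8}\le\pi/4,\qquad m_t^{-1/8}\le m_{t-1}^{-1/4}/4\quad(t\ge2).$$
The total control mass is then at most $\pi/2$, and the controls created after stage $t$ have mass at most $m_t^{-1/4}/2$.

The noise measure gives equal mass to the cells of each stage. It is well defined because the cells are nested, and it has no atoms. All limits below are taken along $n_t$. Note that $D/\ell\to\kappa$ and $B/\ell\to0$.

*Some bandwidth fits the noise.* Let $h_u=m^2r_u$, $1\le u\le M$, and let $x$ lie in the $j$th new cell. Points of $[z_j,z_j+r_u]$ have weight at least $1-m^{-4}$ at $x$. Every other point of the support is at distance at least $r_{u+1}/2$ from $x$ and has weight at most $e^{-m^4/4}$. So $S_{h_u}(x)$ is within one of
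$$\sum_{i\le m}(2Y_i-1)I\{U_i\in[z_j,z_j+r_u]\}.$$
The signed control masses telescope, so the mean of this sum is within $m^{3/4}/2$ of $\beta_j^um^{3/4}$. Apply Hoeffding's inequality and a union bound over $(j,u)$. With probability tending to one, the classifiers $\phi_{h_u}$ realize all $2^D$ labelings of the new cells.

Let $\ell'$ be the number of testing observations from the noise, so that $\ell-\ell'=\pi\ell+o_P(\ell)$. Consider the number of new cells containing exactly one of these observations. Its mean, divided by $\ell$, tends to $(1-\pi)e^{-(1-\pi)/\kappa}\ge g$. Its variance is $O(\ell)$, because changing one observation changes it by at most two. Labeling each cell by the majority of its testing noise labels gives
$$\ell\min_h\widehat L(\phi_h)\le\ell'/2-(g/2-\pi)\ell+o_P(\ell).\tag{7}$$

*No bandwidth $h\ge m^{-4}$ does so.* The kernel is 1-Lipschitz, so for these $h$ the vote varies by at most $1/m$ on each $P_z$. If $\phi_h$ is not constant on $P_z$, then $|S_h|\le1/m$ throughout $P_z$.

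For fixed $k$, every $P_z$ contains at least $k$ training points with probability tending to one, and then $\lambda_h\ge1/2$ on $P_z$. By (4), each $P_z$ on which $\phi_h$ is not constant is then contained in $T_h$. Apply Lemma 6(ii) and (6), with $k$ arbitrarily large and $\epsilon$ arbitrarily small. The total noise mass of these intervals tends to zero in probability, uniformly in $h\ge m^{-4}$.

Let $\ell_z$ be the number of testing noise observations in $P_z$, and let $\Sigma_z$ be the sum of their signs $2Y-1$. Both $\sum_z|\ell_z-E\ell_z|$ and $\sum_z|\Sigma_z|$ have mean at most $\sqrt{B\ell}=o(\ell)$. The intervals on which $\phi_h$ is not constant therefore contain $o_P(\ell)$ of these observations. On each other interval, $\phi_h$ makes at least $(\ell_z-|\Sigma_z|)/2$ errors. Thus
$$\ell\inf_{h\ge m^{-4}}\widehat L(\phi_h)\ge\ell'/2-o_P(\ell).$$
Comparing with (7), every minimizer has $h<m^{-4}$ with probability tending to one.

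*All bandwidths $h<m^{-4}$ are poor.* Let $A$ be the set of $x\in[2,3]$ whose nearest training point lies in $[2,3]$, has label $0$, and is closer than every other training point by at least $m^{-3}$. At such an $x$, the other weights are at most $e^{-m^2}$ times the nearest one. Hence $\phi_h=0$ on $A$ for all $h<m^{-4}$.

For fixed $x$, the probability that two signal points have distances from $x$ within $m^{-3}$ of each other is $O(1/m)$. So the length of $A$ has mean tending to $1/4$. For large $t$, it is therefore at least $1/8$ with probability at least $1/8$. On that event the excess error is at least $(\pi/2)(1/2)(1/8)$. This proves (3). □

### Proof of Theorem 3

*The kernel.* Let $K_0$ be even, $C^\infty$ and nonincreasing on $[0,\infty)$. Let it equal one on $[0,1/2]$, vanish on $[7,\infty)$, and be affine with slope $-\gamma<0$ on $[1,6]$. Choose disjoint open intervals $I_D\subset(3,3.5)$, $D\ge1$.

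For each $D$, choose $R_1,\dots,R_D\in I_D$ and numbers $v_\beta\in(1,1.1)$, $\beta\in\{-1,1\}^D$, such that the ratios $R_j/v_\beta$ are distinct and lie in $I_D$. Let $\psi_D$ be a $C^\infty$ function supported in $I_D$ that has sign $-\beta_j$ at $R_j/v_\beta$. Scale it so that it and its first $D$ derivatives are bounded by $2^{-D-1}\gamma$. Then $K(u)=K_0(u)+\sum_D\psi_D(|u|)$ has the stated smoothness and shape. The affine part has zero second differences, so
$$K\Big(\frac{R_j-1}{v_\beta}\Big)-2K\Big(\frac{R_j}{v_\beta}\Big)+K\Big(\frac{R_j+1}{v_\beta}\Big)=-2\psi_D\Big(\frac{R_j}{v_\beta}\Big)\quad\text{has sign }\beta_j.\tag{8}$$

If $\ell\not\to\infty$, Case 1 of the preceding proof applies. Assume therefore that $\ell\to\infty$.

*The distribution.* Let $Y$ be independent of the covariate $U$, with $P\{Y=1\}=\theta\in(1/2,3/4]$ to be chosen. The law of $U$ is built in stages, starting from the cell $[0,1]$. Given $B$ disjoint closed cells, choose $n_t$ so large that $D=B\lfloor m/B\rfloor\ge tB$.

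In each old cell, with left endpoint $z$, place *anchors* $z+20ia$, $0\le i<D/B$, and number all the anchors $z_1,\dots,z_D$. Here $a>0$ is so small that the old cells have length greater than $20Da$ and mutual distances greater than $ta$, and that $2a\le\bar h$. Anchor $j$ receives four new cells, each of mass $1/(4D)$, with left endpoints
$$z_j,\qquad z_j+a(R_j-1),\qquad z_j+aR_j,\qquad z_j+a(R_j+1).$$
Their common length is at most $a/2$. We take it so small that the finitely many signs in (8) persist when the points involved move within their cells; the two middle terms may move separately. These nested cells define the law of $U$. Along $n_t$ we have $D/m\to1$.

*Some bandwidth overfits.* Call an anchor *special* if its cells contain the following observations:

- the first cell contains no training point and exactly one testing point;
- the second and fourth each contain exactly one training point, labeled $1$;
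- the third contains exactly two training points, both labeled $0$.

The training requirements hold with probability tending to $e^{-1}4^{-4}\theta^2(1-\theta)^2/2$. Independently, the testing requirement holds with probability at least $(e^{-1/4}-o(1))\ell/(4D)$. Apply the bounded differences inequality first to the training sequence, and then conditionally to the testing sequence. The number of special anchors is at least $g\ell-o_P(\ell)$, where $g>0$ is an absolute constant.

At each special anchor, let $\beta_j=2Y-1$ for the testing observation in its first cell. Put $\beta_j=1$ at the other anchors. With $h=av_\beta$ and $t$ large, only the cells of anchor $j$ affect the vote in its first cell. By (8), $\phi_h$ classifies all these testing observations correctly.

The remaining testing labels were not used to choose $\beta$. Conditionally, they are misclassified independently, each with probability at most $\theta$. Fix $\theta>1/2$ so that $\theta(1-g)\le1-\theta-g/4$. Then
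$$\min_h\widehat L(\phi_h)\le1-\theta-g/4+o_P(1).\tag{9}$$

*Large bandwidths do not overfit.* Order the training points by distance from an independent copy of $U$. Their signs $2Y_i-1$, in this order, are independent and identically distributed with positive mean. Let $\Sigma_i$ denote their partial sums. There is a $k$ such that $\Sigma_i\ge1$ for all $i\ge k$ with probability at least $1-g/64$.

For fixed $M\ge50$ and large $t$, the interval of radius $Ma/2$ about any point of the support has mass at least $M/(50D)$. Fix $M$ so large that this interval contains at least $k$ training points with probability at least $1-g/64$.

When both events occur and $h\ge Ma$, the ordered weights satisfy $w_1=\dots=w_k=1$. With $w_{m+1}=0$, summation by parts gives
$$S_h(U)=\sum_{i=k}^m\Sigma_i(w_i-w_{i+1})\ge1.$$
So the probability that some $h\ge Ma$ predicts $0$ at $U$ is at most $g/32$. By Markov's inequality, with probability at least $3/4$, this happens for at most $g\ell/8$ testing points. On that event $\widehat L(\phi_h)\ge1-\theta-g/8-o_P(1)$ for all $h\ge Ma$. By (9), every minimizer has $h<Ma$ with probability at least $3/4-o(1)$.

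*Small bandwidths are poor.* If $h<Ma$, then $\phi_h$ predicts $0$ wherever there is no training point within distance $7Ma$. For large $t$, the interval of this radius about a point of the support has mass at most $M/D$. The mass of the set of uncovered points therefore has mean at least $(1-M/D)^m$, which tends to $e^{-M}$. Its variance is $O(1/m)$ by bounded differences. With probability tending to one, all these classifiers have excess error at least $(2\theta-1)e^{-M}/2$. □

### Proof of Lemma 6

**Part (i).** Assume $|I|\ge k$, since otherwise there is only one type. For a given $x$, the inequalities
$$2m\,w_i\ge j\,w_{i'},\qquad i,i'\in I,\quad j=0,\dots,2m,\tag{10}$$
determine the order of the weights, the set $J$, the index of $\lambda$, and all the rounded coefficients. For each $\sigma$, the second sum in $\widetilde S_H(x)$ is an integer multiple of $1/(2m)$ with absolute value at most $2m$. The type is therefore determined by (10) together with
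$$\pm\Big(2m\sum_{i\in J'}y_iw_i-jw_{i'}\Big)\ge0,\qquad J'\subseteq I,\quad |J'|\le k,\quad i'\in I,\quad j\in\mathbb Z,\quad |j|\le4m^2+4m.$$
For $m$ points there are at most $m^{Ck}$ inequalities in all, each with at most $k+1$ terms. Lemma 2 gives the result.

**Part (ii).** In this proof the $\sigma_i$ are independent fair bits. The original model is recovered by conditioning on $\sum\sigma_i=m$, an event of probability at least $1/(2\sqrt m)$. Call an event *negligible* if its probability is at most $m^{-b-1}$ for large $m$. It is enough to prove the bound outside a fixed number of negligible events.

Put $\tau=m^{-1/(20d)}$. For a given $H$, call $x$ *dense* if at least $m^{3/5}$ pool points lie within $H$-distance $\tau$ of it, and *sparse* otherwise. Call $i\in I$ *active* at $x$ if $2mw_i\ge\lambda_H(x)$. These notions do not depend on $\sigma$, and $\widetilde S_H(x)$ depends only on the bits of the active indices.

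*Step 1: each index is active on a small set of sparse points.* Let $\mathcal B$ be the class of subsets of $\mathbb R^p$ defined by at most four strict or weak polynomial inequalities of degree at most two. Its VC dimension is bounded in terms of $d$. By Lemma 1 with $t=m^{-2/5}$, outside a negligible event,
$$\text{every }B\in\mathcal B\text{ with fewer than }m^{3/5}\text{ pool points has }\mu(B)\le2m^{-2/5}.\tag{11}$$
Fix a pool satisfying (11). If $|I|<k$, then $\mu(\mathbb R^p)\le2m^{-2/5}\le k^{-1/2}$ and we are done. Otherwise let $G_{i,H}$ be the set of sparse points at which $i$ is active. We claim that
$$\mu(G_{i,H})\le m^{-1/3}\qquad\text{for all }i\text{ and }H.\tag{12}$$
In proving this, lengths and angles are measured after applying $H_s^{-1}$. Put $R^2=2\log(4m)$.

The ball of radius $R$ about $x_i$ is covered by at most $(CR/\tau)^d$ balls of radius $\tau/2$. Any of these that contains a sparse point has fewer than $m^{3/5}$ pool points. By (11), the part of $G_{i,H}$ within distance $R$ of $x_i$ has mass at most $CR^dm^{-7/20}$.

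For the rest we adapt the cone argument of Stone (1977). Cover $\mathbb R^p\setminus\{x_i\}$ by $C$ open circular cones with vertex $x_i$, such that any two directions in one cone have cosine at least $3/4$. If $x$ and $x'$ lie in the same cone and $R<\|x'-x_i\|\le\|x-x_i\|$, then
$$\|x-x'\|^2\le\|x-x_i\|^2-\tfrac12\|x'-x_i\|^2 .$$
So the weight of $x'$ at $x$ is at least $4m$ times that of $x_i$.

In a given cone, consider the pool points at distance greater than $R$ from $x_i$. Let $R'$ be the distance of the $k$th nearest of them, or $\infty$ if there are fewer than $k$. The index $i$ is inactive at all points of the cone at distance $R'$ or more. The part of the cone at distances strictly between $R$ and $R'$ belongs to $\mathcal B$ and contains fewer than $k$ pool points. Its mass is at most $2m^{-2/5}$. Summing over the cones proves (12) for large $m$.

*Step 2: probes.* Put $N=\lceil k^4\log m\rceil\le2m^{1/6}$. Draw $m$ further independent copies of $X$, and select $N$ of them uniformly without replacement. The selected points, called *probes*, are independent copies of $X$ and are independent of $\sigma$.

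Membership in $G_{i,H}$ is determined by (10) and the inequalities $w_{i'}\ge e^{-\tau^2}$. Each has at most two terms, since a constant is a term with $u_j=0$ in Lemma 2. Hence the sets $G_{i,H}$ have at most $m^C$ traces on the $m$ new points, with $C$ independent of $k$.

By (12) and Lemma 1, outside a negligible event, every trace has at most $2m^{2/3}$ points. Such a trace contains $j$ or more probes with probability at most $(2Nm^{-1/3})^j\le(4m^{-1/6})^j$. A union bound gives a constant $j=j(d,b)$ such that, outside a further negligible event,
$$\text{for every }H,\text{ each index is active at fewer than }j\text{ sparse probes.}\tag{13}$$
This property does not involve $\sigma$. In Steps 3 and 4 we fix probes satisfying it, so that only $\sigma$ is random.

*Step 3: sparse probes.* Fix $H$. The $k$ coefficients of $\widetilde S_H$ indexed by $J$ have modulus at least one. By Lemma 3(i), each probe belongs to $T_H$ with probability at most $5k^{-1/2}$. By (13) and Lemma 3(ii), for any $A>0$,
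$$P\{\text{more than }(5+A)k^{-1/2}N\text{ sparse probes lie in }T_H\}\le e^{-2A^2N/(jk)}\le m^{-2A^2k^3/j}.$$
This event depends on $H$ only through the types of the probes and their division into dense and sparse. There are thus at most $m^{Ck^3}$ different such events. For a large constant $A$, their union is negligible.

*Step 4: dense probes.* Let $r$ be an integer to be fixed, and put $c=1/(50dr)$ and $\rho=m^{-c}$. We show that, outside a negligible event, no $T_H$ contains $r$ dense probes with mutual $H$-distances greater than $\rho$. The Fourier estimate below is of the kind used by Halász (1977).

Fix probes $u_1,\dots,u_r$, and consider all $H$ for which they are dense and separated in this way. Group these $H$ by the integers $\lfloor2mw_i(H,u_l)\rfloor$, $i\in I$, $l\le r$. Since $r\le m$, Lemma 2 shows that there are at most $m^{C_1}$ groups, where $C_1$ depends only on $d$. Choose a representative of each group, without reference to $\sigma$.

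Within a group, the votes at $u_l$ differ by at most one. If all the $u_l$ lie in $T_H$ for some member $H$ of a group, then (4) shows that its representative $H'$ satisfies
$$\|W\|_\infty\le4,\qquad W=\sum_{i\in I}\sigma_iy_iv_i,\qquad v_i=(w_i(H',u_l))_{l\le r}\in[0,1]^r.$$

Let $\Gamma$ be the kernel matrix of $u_1,\dots,u_r$ for $H'$. By Lemma 5, its smallest eigenvalue is at least $\rho^{2r}=m^{-1/(25d)}$ for large $m$. For each $l$, at least $m^{3/5}$ pool points lie within $H'$-distance $\tau$ of $u_l$. These sets of points are disjoint, because $2\tau<\rho$. As $K$ is 1-Lipschitz, the vectors $v_i$ of the $l$th set differ from the $l$th column of $\Gamma$ by at most $\tau$ in each coordinate. Hence, for all $\xi\in\mathbb R^r$ and large $m$,
$$\sum_{i\in I}\langle\xi,v_i\rangle^2\ge m^{3/5}\Big(\tfrac12\|\Gamma\xi\|^2-r^2\tau^2\|\xi\|^2\Big)\ge m^{1/2}\|\xi\|^2.$$
If $\|\xi\|\le r^{-1/2}$, then $|\langle\xi,v_i\rangle|\le1$, and therefore
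$$|Ee^{\mathrm i\langle\xi,W\rangle}|=\prod_{i\in I}|\cos(\langle\xi,v_i\rangle/2)|\le\exp(-m^{1/2}\|\xi\|^2/8).$$
Lemma 3(iii) gives $P\{\|W\|_\infty\le4\}\le C_rm^{-r/4}$. The sum over the groups and the at most $N^r$ choices of probes is at most $2^rC_rm^{C_1-r/12}$. This is negligible if $r=\lceil12(C_1+b+2)\rceil$, which fixes $r$ and $c$.

Taking a maximal separated subset, we conclude that for every $H$ the dense probes in $T_H$ are covered by fewer than $r$ balls of $H$-radius $\rho$.

*Step 5: from probes to $\mu$.* Apply Lemma 1 to the class of ellipsoids with $F$ removed. Outside a negligible event, every ball of $H$-radius $\rho$, with $H\in\mathcal H$, contains at most $N\{Q_F(\rho)+Ck^{-1/2}\}$ probes outside $F$. Together with Steps 3 and 4, this shows that the fraction of probes in $T_H\setminus F$ is at most $C\{k^{-1/2}+Q_F(\rho)\}$, simultaneously for all $H\in\mathcal H$.

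Finally, condition on the pool and on $\sigma$, leaving the probes random. By part (i), the class $\{T_H\setminus F\}$ has $N$th shatter coefficient at most $m^{Ck^3}$. Since $N\ge k^4\log m$, Lemma 1 shows that, outside a negligible event, every $\mu(T_H\setminus F)$ is within $Ck^{-1/2}$ of the corresponding fraction of probes. This proves the lemma. □

## References

Anthony M, Bartlett PL (1999) Neural network learning: theoretical foundations. Cambridge University Press, Cambridge

Balcan MF, Nguyen AT, Sharma D (2024) Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367

Binyamini G, Kiro A, Logunov A, Novikov D, Zakharov D (2026) Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871

Bürgisser P, Ergür AA, Tonelli-Cueto J (2019) On the number of real zeros of random fewnomials. SIAM J Appl Algebra Geom 3:721–732

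Conn D, Li G (2017) An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200

Demirdjian L, Mojirsheibani M (2019) Kernel classification with missing data and the choice of smoothing parameters. Stat Pap 60:1487–1513

Devroye L (1988) Automatic pattern recognition: a study of the probability of error. IEEE Trans Pattern Anal Mach Intell 10:530–543

Devroye L, Györfi L, Lugosi G (1996) A probabilistic theory of pattern recognition. Springer, New York

Devroye L, Krzyżak A (1989) An equivalence theorem for $L_1$ convergence of the kernel regression estimate. J Stat Plann Inference 23:71–82

Erdős P (1945) On a lemma of Littlewood and Offord. Bull Am Math Soc 51:898–902

Gavinsky D, Lovett S, Saks M, Srinivasan S (2015) A tail bound for read-$k$ families of functions. Random Struct Algorithms 47:99–108

Halász G (1977) Estimates for the concentration function of combinatorial number theory and probability. Period Math Hung 8:197–211

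Hall P, Kang KH (2005) Bandwidth choice for nonparametric classification. Ann Stat 33:284–306

Karpinski M, Macintyre A (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J Comput Syst Sci 54:169–176

Khovanskii AG (1991) Fewnomials. American Mathematical Society, Providence

Koiran P, Portier N, Tavenas S (2015) On the intersection of a sparse curve and a low-degree curve: a polynomial version of the lost theorem. Discrete Comput Geom 53:48–63

Mojirsheibani M, Montazeri Z (2007) Statistical classification with missing covariates. J R Stat Soc Ser B 69:839–857

Stone CJ (1977) Consistent nonparametric regression. Ann Stat 5:595–620

Tao T, Vu V (2006) Additive combinatorics. Cambridge University Press, Cambridge
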